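# FISHER'S CIRCLE AND THE FINITENESS OF THE MEAN SQUARED ERROR OF THE INVERSE OBSERVED INFORMATION

Claude

*Autonomous unpublished manuscript*

# Abstract

The covariance matrix of a maximum likelihood estimate (MLE) is usually estimated by inverting the observed or the expected Fisher information. Cao (2013) compared the two by mean squared error (MSE), assuming that stochastic expansions may be integrated term by term. We ask when the MSE of the inverse observed information is finite at all.

For regular analytic models with continuous data and a compact parameter set, there is a single obstruction, which is a generalization of Fisher's circle model. Unless the model contains such a circle as a ridge of an expected log-likelihood, the inverse observed information has bounded moments of some order greater than two, and the comparison holds with exact limiting constants. With one parameter, the condition is necessary and sufficient.

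The margin is narrow. In the Cauchy location model, at every large sample size, the finite moments are exactly those of order below 5/2. If the global maximum of the likelihood is replaced by the local maximum nearest the median, the MSE becomes infinite, although the two estimates coincide with probability tending to one.

# Chapter 1. Introduction

Section 1.1 poses the question, and Section 1.2 reviews related work. Section 1.3 outlines the argument, and Section 1.4 records the published results on which it relies.

## 1.1 Motivation

Let $\hat\theta_n$ be an MLE. Write $\hat H_n$ and $\hat F_n$ for the observed and expected information per observation at $\hat\theta_n$, and put $V_n=n\operatorname{cov}(\hat\theta_n)$. Cao (2013) compares

$$E\big[\hat H_n^{-1}(i,j)-V_n(i,j)\big]^2\quad\text{and}\quad E\big[\hat F_n^{-1}(i,j)-V_n(i,j)\big]^2. \tag{1.1}$$

The conclusion is that the first exceeds the second by a nonnegative multiple of $1/n$, up to $o(1/n)$. Condition A7 of that work assumes that dominated convergence applies to the remainder terms.

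This assumption is substantive, because a likelihood can be nearly flat at its maximum. In Cao's Table 3.2, some simulated MSEs of $\hat H_n^{-1}$ exceed $10^4$, while all those of $\hat F_n^{-1}$ are below 13.

The assumption can also fail in a very regular model. In Fisher's circle model, $X_i\sim N((\cos\theta,\sin\theta)^T,I_2)$ and $\hat H_n=|\bar X|$. Since $|y|^{-2}$ is not integrable at the origin of the plane, the first quantity in (1.1) is infinite for every $n$. Cao's inequality then holds trivially, but the expansion behind it is false. We determine whether this behavior is typical or exceptional.

## 1.2 Literature review

Efron and Hinkley (1978) favor the observed information for estimating a conditional variance. Lindsay and Li (1997) show that it is second-order optimal for the realized squared error, and they use the circle model as motivation. Cao (2013) favors the expected information for the unconditional covariance. Jiang (2021) extends that comparison to confidence levels and retains the dominated convergence assumption. These comparisons rest on asymptotic expansions. We know of no general result on whether the first quantity in (1.1) is finite.

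Chan and Ing (2011) prove uniform negative moment bounds for information matrices in time series regression. Their matrices are sums of positive semidefinite terms. Our difficulty comes from cancellation between indefinite terms at a data-dependent point.

The closest idea comes from physics. Gurarie and Chalker (2003, Section IV.B), following Il'in and Karpov, consider a generic random function of one variable. They argue heuristically that its curvature $h$ has density of order $h$ at a local minimum and of order $h^{3/2}$ at the global minimum. The exponents 2 and 5/2 below agree with this prediction, and we use their observation that global optimality constrains the cubic Taylor coefficient. Their argument assumes a nonsingular joint density for the Taylor coefficients. Likelihood derivatives often obey exact linear relations, as in Gaussian mixtures, so that assumption is unavailable. Our main task is to determine what happens without it.

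## 1.3 New approach

We count nearly singular stationary points by the Kac–Rice method, which Skovgaard (1990) used to study densities of estimators. A scaling argument shows that the least eigenvalue of $\hat H_n$ is below $\varepsilon$ with probability $O(\varepsilon^2)$. This just fails to give a finite MSE.

Global optimality supplies a further power of $\varepsilon$, unless the cubic coefficient vanishes on an open set of singular stationary points. We show that such vanishing forces the model to contain a Fisher circle. This step is a statistical analogue of a classical fact about canal surfaces: if a simple nonzero principal curvature is constant along its lines of curvature, those lines are circles (see Cecil and Ryan, 2015).

## 1.4 Background

### 1.4.1 *Subanalytic sets*

Globally subanalytic sets include semialgebraic sets and graphs over a compact box of functions analytic near that box. The class is closed under products, Boolean operations and projections. Each such set differs from its interior by a Lebesgue null set (van den Dries and Miller, 1996).

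The volume $m(\sigma)$ of a bounded globally subanalytic family of sets is a polynomial in globally subanalytic functions of $\sigma$ and their logarithms (Comte, Lion and Rolin, 2000). By Puiseux expansion, if $m(\sigma)\to0$ as $\sigma\downarrow0$, then $m(\sigma)=O(\sigma^\kappa)$ for some $\kappa>0$.

### 1.4.2 *The local limit theorem*

Consider i.i.d. centered vectors with finite nonsingular covariance. If some partial sum has a bounded density, the densities of the normalized sums converge uniformly to the normal density (Bhattacharya and Rao, 1976, Theorem 19.1).

### 1.4.3 *Oscillatory integrals*

Let $N\ge2$ and $b\ge1$. Suppose that on an interval $I$ of length at most one,

$$\max_{1\le j\le N+1}|\varphi^{(j)}|\le b,\qquad \max_{1\le j\le N}|\varphi^{(j)}|\ge 1/b .$$

Then, for $|t|\ge1$,

$$\Big|\int_I e^{it\varphi}\,\pi\Big|\le C_N\,b^5\,\|\pi\|_{C^1(I)}\,|t|^{-1/N}. \tag{1.2}$$

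To see this, cut $I$ into $O(b^2)$ intervals, on each of which some $|\varphi^{(j)}|$ stays at least $1/(2b)$. Integrate by parts if $j=1$, and otherwise apply van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2).

Chapter 2 develops the general theory, Chapter 3 treats three models, and Chapter 4 concludes.

# Chapter 2. Theoretical Analysis

Sections 2.1 and 2.2 give the notation and conditions. Six lemmas follow in Section 2.3, and they lead to the theorems of Section 2.4.

## 2.1 Notation

Let $X,X_1,\dots,X_n$ be i.i.d. with a positive density $f_\theta$. The parameter lies in a compact box $\Theta\subset\mathbb R^p$, and the true value $\theta^*$ lies in its interior $\Theta^\circ$. The symbols $P$, $E$ and $L^2$ refer to $\theta^*$. Put

$$l(\theta)=l(\theta,X)=-\log f_\theta(X),\qquad L_n(\theta)=\frac1n\sum_{i=1}^n l(\theta,X_i),\qquad F(\theta)=E_\theta\nabla^2l(\theta).$$

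Let $\hat\theta_n$ be any measurable global minimizer of $L_n$ on $\Theta$, and let $\hat F_n=F(\hat\theta_n)$. We set $\hat H_n=\nabla^2L_n(\hat\theta_n)$ when $\hat\theta_n\in\Theta^\circ$. On the boundary the Hessian need not be positive semidefinite, and we set $\hat H_n=\hat F_n$. A bar denotes a sample mean. Constants $C$ and $c$ do not depend on $n$, $\theta$ or $\varepsilon$ unless a subscript says so.

With all quantities evaluated at $\theta^*$, let $R$ be the entrywise residual of $\nabla^2l$ after $L^2$ projection on the constants and the scores. Define

$$\psi=-F^{-1}\nabla l,\qquad A=F^{-1}RF^{-1},\qquad B=\sum_j\psi_j\,\partial_j(F^{-1}).$$

The means $\bar A$ and $\bar B$ correspond to the terms in Cao (2013, Lemma 5).

The *convex support* of a random vector $Y$ is the closed convex hull of its support. If $Y$ is integrable and $z$ is interior to its convex support, then

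$$E[wY]=z\quad\text{for some bounded } w\ge0 \text{ with } Ew=1. \tag{2.1}$$

Indeed, the means attainable in this way form a convex set whose closure contains the support.

**Definition.** A nonconstant analytic curve $\gamma:(-a,a)\to\Theta^\circ$ is a *Fisher circle* if

$$f_{\gamma(t)}(X)=f_{\gamma(0)}(X)\exp\{\eta(t)^TY\}\quad\text{a.s.}, \tag{2.2}$$

where $Y$ is an $\mathbb R^2$-valued statistic whose convex support has the origin in its interior. It is a *circular ridge* if, in addition, there is a bounded $w\ge0$ with $Ew=1$ such that every $\gamma(t)$ is a local minimizer of $\theta\mapsto E[w\,l(\theta)]$.

There is no normalizing factor in (2.2). A distribution under which $Y$ has mean zero is therefore at the same Kullback–Leibler divergence from every point of $\gamma$, and it acts as the center. Fisher's model is the case $Y=X$.

## 2.2 Conditions

**A1.** There is a complex neighborhood $U$ of $\Theta$ on which every $l(\cdot,x)$ is holomorphic. The variable $\sup_U|l(\theta)|$ has all moments, and $\sup_U|f_\theta(X)|/f_{\theta^*}(X)$ has a moment of some order greater than one.

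**A2.** Distinct points of $\Theta$ give distinct distributions, and $F(\theta)$ is positive definite on $\Theta$.

**A3.** Let $W_\theta$ be the span of the variables

$$\partial^\alpha l(\theta)-E_\theta\partial^\alpha l(\theta),\qquad 1\le|\alpha|\le3. \tag{2.3}$$

There are constants $\beta>0$, $C$ and $C_j$ such that, for all $\theta\in\Theta$ and $\xi\in W_\theta$ with $E\xi^2=1$,

$$|Ee^{it\xi}|\le C|t|^{-\beta},\qquad E|\xi|^j\le C_j\quad(j\ge1).$$

**A4.** The $L^2$ distance from $\nabla^3l(\theta)[v,v,v]$ to the span of 1 and the first and second derivatives of $l$ is bounded away from zero, over $\theta\in\Theta$ and unit vectors $v$.

Conditions A1–A3 are assumed throughout. Condition A3 is a uniform Cramér condition. It excludes discrete data but permits linear relations among the derivatives. Condition A4 is used only where stated, to obtain the exponent 5/2.

By Cauchy's estimates and Hölder's inequality, A1 justifies differentiation under the integral sign and the usual information identities. It also makes $\theta\mapsto l(\theta)\in L^2$, the means in (2.3), and the Gram matrix of (2.3) analytic near $\Theta$.

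We record a consequence of A2. Along a Fisher circle, $\eta$ takes infinitely many values. All of them are zeros of the strictly convex function $\log E_{\gamma(0)}e^{\eta^TY}$, so they are not collinear. Hence $Y\in L^2$, and

$$\text{the log-likelihood ratios along a Fisher circle span exactly two dimensions modulo constants.} \tag{2.4}$$

## 2.3 Preliminary results

We first choose coordinates for the derivatives of $L_n$. Let $d$ be the number of variables in (2.3). List them by increasing order and apply Gram–Schmidt in $L^2$, discarding dependent ones. This gives an orthonormal vector $u_\theta$ of length $p+k\le d$, where $k$ may depend on $\theta$. Its first $p$ components span the scores.

Write $S=\bar u_\theta=(S',S'')\in\mathbb R^p\times\mathbb R^k$. Then $\nabla L_n(\theta)=J_\theta S'$, where $J_\theta J_\theta^T=E[\nabla l\,\nabla l^T]$. By A2 and compactness, $J_\theta$ and $J_\theta^{-1}$ are bounded.

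The second and third derivatives of $L_n$ at $\theta$ are affine functions of $S$ with uniformly bounded coefficients. Denote their values at $S=(0,y)$ by $H_\theta(y)$ and $T_\theta(y)$. In particular, $H_\theta(0)=F(\theta)$.

Gram–Schmidt is a semialgebraic operation on the Gram matrix. Thus $\Theta$ splits into finitely many globally subanalytic *pieces*, according to which variables are discarded. On each piece, $u_\theta$ is continuous in $L^2$ and all the coefficients above are globally subanalytic. Sets and integrals in $(\theta,y)$ are understood piece by piece.

**Lemma 1**

There is $n_0$ such that, for $n\ge n_0$, the vector $S$ has a density $q_\theta$ with Lipschitz constant at most $Cn^{d+1}$. Moreover, for every $N$,

$$q_\theta(\zeta)\le C_Nn^{d+1}(1+|\zeta|)^{-N}.$$

*Proof*: Take $n_0\ge(d+2)/\beta$. By A3, the characteristic function of $nS$ at $\omega$ is at most $C(1+|\omega|)^{-d-2}$ in modulus. Fourier inversion and rescaling bound $q_\theta$ and $|\nabla q_\theta|$ by some $\Lambda=Cn^{d+1}\ge1$.

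If $q_\theta(\zeta)=h$, then $q_\theta\ge h/2$ on the ball of radius $h/(2\Lambda)\le1/2$ about $\zeta$. Therefore

$$(h/\Lambda)^{p+k+1}\le C\,P(|S|\ge|\zeta|-1).$$

All moments of $S$ are uniformly bounded by A3, so Markov's inequality finishes the proof. □

**Lemma 2**

Let $K$ be a closed set of triples $(\theta,H,T)$, and let $n\ge n_0$. The probability that some $\theta\in\Theta^\circ$ satisfies $\nabla L_n(\theta)=0$ and $(\theta,\nabla^2L_n(\theta),\nabla^3L_n(\theta))\in K$ is at most

$$C\int_\Theta\int_{\mathbb R^k}\mathbf 1_K\big(\theta,H_\theta(y),T_\theta(y)\big)\,|\det H_\theta(y)|\,q_\theta(0,y)\,dy\,d\theta, \tag{2.5}$$

where $C$ does not depend on $K$.

*Proof*: By monotone convergence, we may take $K$ compact. Let $\Phi\ge0$ be continuous and compactly supported, with $\Phi>|\det H|$ on $K$. With $\omega_p$ the volume of the unit ball, put

$$I_\rho=\frac1{\omega_p\rho^p}\int_\Theta\mathbf 1\{|\nabla L_n|<\rho\}\,\Phi(\theta,\nabla^2L_n,\nabla^3L_n)\,d\theta .$$

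Suppose the event occurs at $\theta_0$, with derivatives $H$ and $T$. Substituting $\theta=\theta_0+\rho h$ and using Fatou's lemma gives

$$\liminf_{\rho\downarrow0}I_\rho\ge\Phi(\theta_0,H,T)\,\frac{\operatorname{vol}\{h:|Hh|<1\}}{\omega_p}\ge1 .$$

This includes singular $H$, for which the volume is infinite.

By Fatou's lemma again, the probability is at most $\liminf EI_\rho$. Lemma 1 and dominated convergence give

$$EI_\rho\to\iint|\det J_\theta|^{-1}\,\Phi\big(\theta,H_\theta(y),T_\theta(y)\big)\,q_\theta(0,y)\,dy\,d\theta .$$

Now let $\Phi$ decrease to $|\det H|\mathbf 1_K$. □

We next describe the values of $y$ for which the Hessian is nearly singular. Put

$$r=\lambda_{\min}\big(F(\theta)^{-1}H_\theta(y)\big),\qquad g=1-r .$$

Since $H_\theta(y)-F(\theta)$ is linear in $y$, the function $g$ is positively homogeneous of degree one in $y$, and $|g|\le C|y|$. On $\Gamma=\{(\theta,y):g>0\}$, define $z=y/g$. Then $H_\theta(z)$ is positive semidefinite and singular, and

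$$H_\theta(y)=(1-r)H_\theta(z)+rF(\theta),\qquad T_\theta(y)=(1-r)T_\theta(z)+rT_\theta(0). \tag{2.6}$$

When the kernel of $H_\theta(z)$ is spanned by one unit vector $v$, put $\tau=|T_\theta(z)[v,v,v]|$. Divide $\Gamma$ into three parts:

- $\Gamma_1$, where the kernel has dimension at least two;
- $\Gamma_2$, where it has dimension one and $\tau=0$;
- $\Gamma_3$, where it has dimension one and $\tau>0$.

These sets and the function $\tau$ are globally subanalytic and invariant under positive scaling of $y$. For any $\Gamma'\subset\Gamma$ with this invariance, let $|\Gamma'|$ be the Lebesgue measure of $\Gamma'\cap\{|y|\le1\}$.

The next lemma is the central step.

**Lemma 3**

If the model has no circular ridge, then $q_\theta(0,z)=0$ for almost every $(\theta,y)\in\Gamma_2$.

*Proof*: By Section 1.4.1, it suffices to consider interior points of $\Gamma_2$ over a single piece. By scaling, take such a point of the form $(\theta_0,z_0)$ with $g=1$. Suppose that $q_{\theta_0}(0,z_0)>0$. We construct a circular ridge.

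*Step 1: perturbing the data distribution.* Since $q_{\theta_0}$ is continuous, $(0,z_0)$ is interior to the convex support of $u_{\theta_0}$. Choose $w_0$ as in (2.1), with $E[w_0u_{\theta_0}]=(0,z_0)$.

For $w$ in the affine Hilbert space $\{w\in L^2:Ew=1\}$, put $L_w(\theta)=E[w\,l(\theta)]$. The first three derivatives of $L_w$ are obtained by substituting $E[wu_\theta]$ for $S$, and this vector is continuous in $(\theta,w)$. Consequently, near $(\theta_0,w_0)$,

$$\nabla L_w(\theta)=0\ \text{ and }\ \nabla^2L_w(\theta)v=0\quad\Longrightarrow\quad\nabla^3L_w(\theta)[v,v,v]=0. \tag{2.7}$$

To check this for $v\ne0$, note that $E[wu_\theta]=(0,y)$ with $(\theta,y)\in\Gamma_2$. By continuity the Hessian has $p-1$ positive eigenvalues, and its remaining eigenvalue is zero. Thus $z=y$, and $\tau=0$ gives (2.7).

*Step 2: reduction to one variable.* Let $v_0$ be a unit null vector of $H_{\theta_0}(z_0)$. This matrix is positive definite on $v_0^\perp$. By the implicit function theorem, $L_w$ has a unique minimizer $\gamma_w(t)$ near $\theta_0$ on the hyperplane $\theta_0+tv_0+v_0^\perp$. It is analytic in $(t,w)$ near $(0,w_0)$.

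Put $\phi(t,w)=L_w(\gamma_w(t))$, and denote derivatives in $t$ by primes. Since $v_0^T\gamma_w'=1$ and $v_0^T\gamma_w''=0$, successive differentiation along the curve gives

$$\nabla L_w=\phi'v_0,\qquad\nabla^2L_w\,\gamma_w'=\phi''v_0,\qquad\nabla^3L_w[\gamma_w',\gamma_w',\gamma_w']=\phi'''.$$

By (2.7), $\phi'''=0$ on the set $\mathcal N=\{(t,w):\phi'=\phi''=0\}$, which contains $(0,w_0)$.

*Step 3: the set $\mathcal N$ is a manifold.* Write $\gamma=\gamma_{w_0}$ and $\xi_t=\frac{d}{dt}l(\gamma(t))$. Varying $w$ moves $\gamma_w(t)$ orthogonally to $v_0$, and hence orthogonally to the gradient. The derivative of $\phi(t,\cdot)$ at $w_0$ in a direction $h$ is therefore $E[h\,l(\gamma(t))]$. The corresponding derivatives of $\phi'$ and $\phi''$ are $E[h\xi_t]$ and $E[h\xi_t']$.

The variables $1,\xi_0,\xi_0'$ are linearly independent. Suppose that $c_0+c_1\xi_0+c_2\xi_0'=0$. Averaging against $w_0$ gives $c_0=0$. Taking $E_{\theta_0}$ gives $c_2\,\gamma'(0)^TF(\theta_0)\gamma'(0)=0$, so $c_2=0$. Finally, $\xi_0\ne0$ by A2.

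Thus $\mathcal N$ is locally a submanifold of codimension two. So is its section $\mathcal N_0=\{w:(0,w)\in\mathcal N\}$, whose tangent space at $w_0$ is $\{1,\xi_0,\xi_0'\}^\perp$.

*Step 4: the circle.* The vector field $\partial/\partial t$ is tangent to $\mathcal N$, because $\phi''=\phi'''=0$ there. Its local flow therefore preserves $\mathcal N$. Hence $\phi'(t,w)=0$ for all small $t$ and all $w\in\mathcal N_0$ near $w_0$.

Differentiating along $\mathcal N_0$ shows that $E[h\xi_t]=0$ whenever $h\perp1,\xi_0,\xi_0'$. So $\xi_t$ is a linear combination of these three variables. Its constant term is zero, since $E[w_0\xi_t]=\phi'(t,w_0)=0$. Integration in $t$ now gives (2.2) with $Y=(\xi_0,\xi_0')^T$.

The vector $Y$ is the image of $u_{\theta_0}$ under an affine map, which is onto by Step 3. This map sends $(0,z_0)$ to $E[w_0Y]=0$. Hence the origin is interior to the convex support of $Y$.

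Finally, $L_{w_0}$ is constant along $\gamma$, and $\gamma(t)$ minimizes it locally on each hyperplane. Thus $\gamma$ is a circular ridge, which is a contradiction. □

**Lemma 4**

There is $\kappa\in(0,1]$ such that $|\Gamma_3\cap\{\tau\le\sigma\}|\le C\sigma^\kappa$ for all $\sigma>0$. Under A4, we may take $\kappa=1$, and $\Gamma_2$ is a null set.

*Proof*: The sets in question decrease to the empty set as $\sigma\downarrow0$. The first assertion therefore follows from Section 1.4.1.

Assume A4. Split $y=(y_2,y_3)$ into the coordinates arising from second and third derivatives. The quantities $g$, $H_\theta(z)$ and $v$ depend only on $(\theta,y_2)$. With these fixed, $T_\theta(z)[v,v,v]$ is affine in $y_3$, and by A4 its gradient has length at least $c/g$.

Since $g\le C$ for $|y|\le1$, the condition $\tau\le\sigma$ confines $y_3$ to a slab of width $C\sigma$. Fubini's theorem gives both remaining assertions. □

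Define

$$s_0=\begin{cases}5/2&\text{if A4 holds},\\ 2+\kappa/2&\text{if A4 fails and there is no circular ridge},\\ 2&\text{otherwise}.\end{cases} \tag{2.8}$$

**Lemma 5**

Let $r_n=\lambda_{\min}(\hat F_n^{-1}\hat H_n)$. For $0<s<s_0$, $n\ge n_0$ and $0<\varepsilon\le1/2$,

$$P(r_n\le\varepsilon)\le C_s\,n^{d+1}\varepsilon^s .$$

If A4 holds and the fourth derivatives of $l$ are uniformly bounded, the bound also holds for $s=5/2$.

*Proof*: On this event, $\hat\theta_n$ is an interior minimizer and $r_n\ge0$. Apply Lemma 2 with

$$K=\{0\le\lambda_{\min}(F(\theta)^{-1}H)\le\varepsilon\}.$$

The domain of integration is the shell $\mathcal S=\{0\le r\le\varepsilon\}\subset\Gamma$.

Along each ray in $y$, the shell occupies the radii $(1-\varepsilon)|z|\le\rho\le|z|$. Since $\rho^{k-1}(1+\rho)^{-d}\le1/\rho$, polar coordinates give, for every scale-invariant $\Gamma'\subset\Gamma$,

$$\iint_{\Gamma'\cap\mathcal S}(1+|y|)^{-d}\,dy\,d\theta\le C\varepsilon|\Gamma'|. \tag{2.9}$$

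On $\mathcal S$ we also have $\det H_\theta(y)\le C\varepsilon(1+|y|)^p$. By Lemma 1, $\Gamma'$ therefore contributes at most $Cn^{d+1}\varepsilon^2|\Gamma'|$ to (2.5). This proves the bound for $s\le2$.

For the improvement, let $M_n=\sup_\Theta\|\nabla^4L_n\|$, and suppose $M_n\le\Lambda$, where $\Lambda\ge1$. If $\hat\theta_n$ is farther than $\sqrt\varepsilon$ from the boundary, then $L_n(\hat\theta_n\pm\sqrt\varepsilon\,v)\ge L_n(\hat\theta_n)$ for every unit vector $v$. By Taylor's theorem, the derivatives $H$ and $T$ at $\hat\theta_n$ satisfy

$$|T[v,v,v]|\le3\varepsilon^{-1/2}\,v^THv+\Lambda\sqrt\varepsilon/4\qquad\text{for all unit } v. \tag{2.10}$$

We may therefore add a closed requirement to $K$: either $\operatorname{dist}(\theta,\partial\Theta)\le\sqrt\varepsilon$, or (2.10) holds. The integral (2.5) now has four contributions.

(i) The boundary strip has volume $O(\sqrt\varepsilon)$, so it contributes at most $Cn^{d+1}\varepsilon^{5/2}$.

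(ii) On $\Gamma_1$, (2.6) shows that the eigenvalue $r$ is multiple. The determinant gains a factor $\varepsilon$, and the contribution is at most $Cn^{d+1}\varepsilon^3$.

(iii) Under A4, $\Gamma_2$ is null. If instead there is no circular ridge, Lemmas 1 and 3 give, almost everywhere on $\Gamma_2\cap\mathcal S$,

$$q_\theta(0,y)\le Cn^{d+1}|y-z|\le Cn^{d+1}\varepsilon|y| .$$

Taking the geometric mean with the decay bound of Lemma 1 gives $q_\theta(0,y)\le C_Nn^{d+1}\sqrt\varepsilon\,(1+|y|)^{-N}$ for every $N$. The contribution is at most $Cn^{d+1}\varepsilon^{5/2}$.

(iv) On $\Gamma_3$ outside the strip, let $v$ be the null vector of $H_\theta(z)$. By (2.6), $v^TH_\theta(y)v=r\,v^TF(\theta)v\le C\varepsilon$. Then (2.10) and (2.6) give $\tau\le C\Lambda\sqrt\varepsilon$. By Lemma 4, the contribution is at most $Cn^{d+1}\varepsilon^2(\Lambda\sqrt\varepsilon)^\kappa$.

Altogether,

$$P(r_n\le\varepsilon)\le Cn^{d+1}\varepsilon^2(\Lambda\sqrt\varepsilon)^\kappa+P(M_n>\Lambda).$$

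By A1, all moments of $M_n$ are bounded uniformly in $n$. Taking $\Lambda=\varepsilon^{-\delta}$ with $\delta$ small proves the first assertion. If the fourth derivatives are bounded, take $\Lambda$ constant. □

The last lemma is the standard expansion used by Cao (2013), with explicit control of the remainders.

**Lemma 6**

Let $L(\theta)=El(\theta)$ and $D_n=\|L_n-L\|_{C^4(\Theta)}$. Then $ED_n^j=O(n^{-j/2})$ for every $j$. For a small constant $c>0$, on the event $\Omega_n=\{D_n\le c\}$ the matrix $\hat H_n^{-1}$ is uniformly bounded and

$$\hat F_n^{-1}-V_n=\bar B+O(D_n^2+n^{-1}),\qquad\hat H_n^{-1}-V_n=\bar B-\bar A+O(D_n^2+n^{-1}).$$

*Proof*: Cauchy's formula bounds $D_n$ by a constant times the integral of $|L_n-L|$ over a compact subset of $U$. The moment bound follows from A1 and the Marcinkiewicz–Zygmund inequality. In particular, $P(\Omega_n^c)=O(n^{-N})$ for every $N$.

Below, omitted arguments equal $\theta^*$. By A2, $L$ has a unique minimum at $\theta^*$, with Hessian $F$. For small $c$, on $\Omega_n$ the MLE therefore lies in a fixed interior ball about $\theta^*$ on which $\nabla^2L_n(\theta)\succeq F/2$. Hence $\Delta=\hat\theta_n-\theta^*$ is $O(D_n)$. Expanding the likelihood equation gives

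$$\Delta=\bar\psi-F^{-1}(\nabla^2L_n-F)\bar\psi-\tfrac12F^{-1}\nabla^3L[\bar\psi,\bar\psi,\cdot]+O(D_n^3).$$

A product of three centered sample means has expectation $O(n^{-2})$, and $\Delta$ is bounded off $\Omega_n$. It follows that $V_n=F^{-1}+O(n^{-1})$.

Taylor's theorem also gives $\hat F_n^{-1}=F^{-1}+\bar B+O(D_n^2)$. Finally, $\partial_jF=E\,\partial_j\nabla^2l-E[\nabla^2l\,\partial_jl]$, so

$$\hat H_n-\hat F_n=\nabla^2L_n-F+\sum_j\bar\psi_j\,E[\nabla^2l\,\partial_jl]+O(D_n^2)=\bar R+O(D_n^2).$$

Matrix inversion completes the proof. □

## 2.4 Main results

Let $c_s$ be the absolute moment of order $s$ of a standard normal variable.

**Theorem 1**

Assume A1–A3, and let $0<s<s_0$, with $s_0$ as in (2.8). Then $\sup_{n\ge n_0}E\|\hat H_n^{-1}\|^s<\infty$. For every entry $(i,j)$,

$$\begin{aligned}n^{s/2}E\big|\hat H_n^{-1}(i,j)-V_n(i,j)\big|^s&\to c_s\,(\operatorname{var}B_{ij}+\operatorname{var}A_{ij})^{s/2},\\ n^{s/2}E\big|\hat F_n^{-1}(i,j)-V_n(i,j)\big|^s&\to c_s\,(\operatorname{var}B_{ij})^{s/2}.\end{aligned} \tag{2.11}$$

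In particular, if the model has no circular ridge, both MSEs in (1.1) are finite for $n\ge n_0$, and $n$ times their difference tends to $\operatorname{var}A_{ij}$.

*Remark*: Every loss of power $s<2$ is covered with no condition on ridges. Squared error is the first power at which the geometry of the model matters.

*Proof*: Choose $s'$ with $s<s'<s_0$. Since $\|\hat H_n^{-1}\|\le C/r_n$, Lemma 5 shows that $\hat H_n$ is almost surely invertible and that $E\|\hat H_n^{-1}\|^{s'}\le Cn^{d+1}$. By Hölder's inequality,

$$E\big[\|\hat H_n^{-1}\|^s\mathbf 1_{\Omega_n^c}\big]\le(Cn^{d+1})^{s/s'}P(\Omega_n^c)^{1-s/s'}=O(n^{-N})$$

for every $N$. Together with Lemma 6, this proves the uniform moment bound. It also shows that

$$E\big\|\sqrt n(\hat H_n^{-1}-V_n)-\sqrt n(\bar B-\bar A)\big\|^s\to0 .$$

The same holds with $\hat F_n^{-1}$ and $\bar B$, because $\hat F_n^{-1}$ is bounded.

The variables $A_{ij}$ and $B_{ij}$ are centered and have all moments. They are uncorrelated, since $B_{ij}$ is a combination of scores and $A_{ij}$ is orthogonal to the scores. The central limit theorem, with convergence of moments, gives (2.11). □

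**Theorem 2**

Assume A1–A3 and $p=1$. The following are equivalent.

(a) The model contains no Fisher circle.

(b) The limits (2.11) hold with $s=2$.

(c) The MSE of $\hat H_n^{-1}$ is finite for infinitely many $n$.

*Proof*: Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). Suppose the model contains a Fisher circle. We show that $E\hat H_n^{-2}=\infty$ for all large $n$.

The circle covers an interval of parameter values. With $\theta_0=\gamma(0)$, analyticity in $L^2$ extends (2.2) to

$$l(\theta)=l(\theta_0)-\eta(\theta)^TY,\qquad\theta\in\Theta,$$

with $\eta$ analytic. So the MLE minimizes $-\eta(\theta)^T\bar Y$.

Put $\mu=EY$. The function $-\eta(\theta)^T\mu$ is uniquely minimized at $\theta^*$. Hence the MLE is interior whenever $\bar Y$ lies in a small disc about $\mu$. Positive scaling does not change the minimizers, so the same is true on the open cone $\mathcal C$ generated by this disc. For $\bar Y\in\mathcal C$,

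$$0\le\hat H_n=-\eta''(\hat\theta_n)^T\bar Y\le C|\bar Y| .$$

At $\theta^*$ we have $\eta'\ne0$, $\eta'^T\mu=0$ and $-\eta''^T\mu=F>0$. Thus $\eta'$ and $\eta''$ are linearly independent, and $Y$ is an invertible affine function of $u_{\theta^*}$. By Lemma 1, $\bar Y$ has a bounded density when $n=n_0$.

Use (2.1) to choose $dG=w\,dP$ with $E_GY=0$. Since $G^n\le\|w\|_\infty^nP^n$, the local limit theorem applies under $G$. For every large $n$, the density of $\bar Y$ is therefore bounded below near the origin under $G$. By the same inequality, this also holds under $P$. Consequently, for some $a_n>0$,

$$E\hat H_n^{-2}\ge a_n\int_{\mathcal C\cap\{|y|<a_n\}}|y|^{-2}\,dy=\infty .\qquad\square$$

# Chapter 3. Analytical Studies

We apply the theory to three models. The first two are versions of examples in Cao (2013). The third shows that neither the exponent 5/2 nor the requirement of a global maximum can be relaxed.

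In each case, $W_\theta$ lies in a fixed finite-dimensional space of functions of a variable $Z$, which may depend on $\theta$. These functions have all moments, and the moments vary continuously with $\theta$. The constraints $E\xi^2=1$ and $E_\theta\xi=0$ then confine $\xi$ to a compact set of nonconstant functions. This gives the moment bounds in A3, so only the characteristic function bound needs checking.

## 3.1 Example 1—Mixture Gaussian distribution

Consider $\lambda N(\mu_1,1)+(1-\lambda)N(\mu_2,1)$ on a box where $0<\lambda<1$ and $\mu_1<\mu_2$. Condition A2 is standard. We have

$$l=\tfrac12x^2-\mu_1x+c(\theta)-\log(1+e^Z),\qquad Z=a_0(\theta)+a_1x,\qquad a_1=\mu_2-\mu_1>0 .$$

On a small complex neighborhood of $\Theta$, $|\operatorname{Re}Z|\ge1$ for large $|x|$, and $|\operatorname{Im}Z|\le1$ for the remaining $x$. So $l$ is holomorphic there. Also $|l|\le C(1+x^2)$ and $|f_\theta|/f_{\theta^*}\le Ce^{C|x|}$. This gives A1.

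Each element of $W_\theta$ has the form $\varphi(Z)=Q(Z,e^Z)/(1+e^Z)^3$, where $Q$ is a polynomial of degree at most three in each variable. The function $(1+e^Z)^4\varphi'$ lies in the span of $Z^ie^{jZ}$, with $0\le i\le3$ and $0\le j\le4$. It therefore solves a fixed constant-coefficient linear differential equation of order 20.

For normalized $\varphi$, the vector formed by this solution and its first 19 derivatives has length between $e^{-C(1+|Z|)}$ and $e^{C(1+|Z|)}$. By Leibniz's rule, (1.2) applies on $[j,j+1]$ with $N=20$ and $b=e^{C(1+|j|)}$. The density of $Z$ has $C^1$ norm $O(e^{-cj^2})$ on that interval. Summing over $j$ gives A3.

It remains to exclude circles. Distinct functions $\log(1+e^{a_0+a_1x})$ with $a_1>0$ are linearly independent modulo polynomials. Indeed, in a finite collection choose one with the largest $a_1$. Its derivative has a pole at $(i\pi-a_0)/a_1$, which no other derivative shares.

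If $(a_0,a_1)$ varies along a curve, the log-likelihood ratios thus span infinitely many dimensions. If it is constant, the ratios are affine in $x$. By (2.4), there is no Fisher circle, and Theorem 1 applies with $s=2$.

## 3.2 Example 2—Signal-plus-noise problem

Every analytic Gaussian model $N(\mu(\theta),\Sigma(\theta))$ with nonsingular covariance that satisfies A2 also satisfies A1 and A3. For A1, note that $|l|\le C(1+|x|^2)$ and $|f_\theta(x)|\le Ce^{-c|x|^2}$ on a small complex neighborhood.

For A3, diagonalize a normalized $\xi\in W_\theta$ as a constant plus $\sum_i(a_iZ_i^2+b_iZ_i)$, with independent standard normal $Z_i$. By compactness, some $|a_i|+|b_i|$ is at least $c$. Apply (1.2) to that summand on $[j,j+1]$, with $N=2$ and $b=C(1+|j|)$, and sum over $j$. In particular, Fisher's circle model satisfies A1–A3 on any interval shorter than $2\pi$.

Now take independent scalar measurements $N(\mu,\sigma^2+Q_j)$, with $\theta=(\mu,\sigma^2)$ and $\sigma^2>0$. Suppose the known noise variances $Q_j\ge0$ repeat periodically and take at least three values. We treat one period as one observation. Condition A2 is immediate.

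Along a curve with $\sigma^2$ constant, the log-likelihood ratios span at most one dimension modulo constants. Otherwise, choose four distinct values $v_0,\dots,v_3$ of $\sigma^2$ on the curve. The coefficient of $x_j^2$ in the log-likelihood ratio of the $i$th point to the 0th is

$$\frac{v_i-v_0}{2(v_i+Q_j)(v_0+Q_j)} .$$

For $i=1,2,3$ and three distinct $Q_j$, these coefficients form a Cauchy matrix up to nonzero row and column factors. It has rank three. By (2.4), there is no Fisher circle, and Theorem 1 again applies with $s=2$.

## 3.3 Example 3—Cauchy location model

Let $l(\theta,x)=\log\pi+\rho(x-\theta)$, where $\rho(x)=\log(1+x^2)$. Let $\tilde\theta_n$ be the local minimizer of $L_n$ on $\mathbb R$ nearest to the sample median, and put $\tilde H_n=L_n''(\tilde\theta_n)$.

**Theorem 3**

For every sufficiently large $n$, there are positive constants $a_n$ and $C_n$ such that, for all $t\ge1$,

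$$a_nt^{-5/2}\le P(\hat H_n^{-1}>t)\le C_nt^{-5/2},\qquad P(\tilde H_n^{-1}>t)\ge a_nt^{-2}.$$

Both lower bounds hold for every $n\ge27$. The MSE of $\hat H_n^{-1}$ is $O(1/n)$ and that of $\tilde H_n^{-1}$ is infinite, although $P(\tilde\theta_n=\hat\theta_n)\to1$.

*Remark*: Even at the global maximum, the squared error has infinite variance. The usual standard error of a simulated MSE is therefore not valid in this model.

*Proof*: We may take $\theta^*=0$.

*Step 1: the upper bound.* Conditions A1 and A2 are immediate, and $\rho''''$ is bounded. The functions $1,\rho',\rho'',\rho'''$ are linearly independent, as their pole orders at $i$ differ. Continuity and compactness then give A4.

Put $X-\theta=\tan(Z/2)$. Then $\rho'=\sin Z$ and $d/dx=(1+\cos Z)\,d/dZ$, so $W_\theta$ consists of trigonometric polynomials of degree at most three. Their derivatives solve a fixed linear differential equation of order six. The density of $Z$ on $(-\pi,\pi)$ is uniformly bounded in $C^1$. Thus (1.2) with $N=6$ gives A3.

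Lemma 5 now gives the upper tail bound, and Theorem 1 gives the order of the MSE. On $\Omega_n$, the MLE is the only stationary point in a fixed neighborhood of 0. Both the MLE and the median are consistent, so $P(\tilde\theta_n=\hat\theta_n)\to1$.

*Step 2: a sample with a flat maximum.* For $n\ge27$, write $n=2m+e$ with $e\in\{1,2\}$ and $m\ge13$. Since $e/(2m)<2/25$, there is $\delta\in(0,1/2)$ with $\delta/(2+\delta)^2=e/(2m)$.

Let $x^0$ consist of $e$ zeros and $m$ copies of each of $\pm\sqrt{1+\delta}$. With $u=\theta^2$,

$$nL_n(\theta)=m\log\big(u^2-2\delta u+(2+\delta)^2\big)+e\log(1+u)+\text{const}.$$

The derivative in $u$ has a positive denominator and the numerator

$$nu^2+2\big[m(1-\delta)-e\delta\big]u,$$

whose two coefficients are positive. So 0 is the only stationary point. Moreover, $L_n''(0)=L_n'''(0)=0$ and $\lambda:=L_n''''(0)>0$. Stationary points always lie within the range of the data, so they all tend to 0 as the sample $x$ tends to $x^0$.

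The map $x\mapsto(L_n'(0),L_n''(0))$ has partial derivatives $n^{-1}(-\rho''(x_i),\rho'''(x_i))$. This vector is $n^{-1}(-2,0)$ at $x_i=0$. Also, $\rho'''(x)=4x(x^2-3)/(1+x^2)^3$ is nonzero at $\sqrt{1+\delta}$. The map therefore has rank two at $x^0$.

*Step 3: the global maximum.* For $x$ near $x^0$, let $\theta_x$ be the zero of $L_n'''$ near 0. Put $b_1=L_n'(\theta_x)$ and $b_2=L_n''(\theta_x)$. At $x^0$, the map $(b_1,b_2)$ has the same differential as the map in Step 2. Hence, within a small fixed neighborhood of $x^0$, the event

$$|b_1|<\varepsilon^{3/2},\qquad0<b_2<\varepsilon$$

has probability at least $a_n\varepsilon^{5/2}$ for small $\varepsilon$.

On this event, put $h=\hat\theta_n-\theta_x$. For some $\lambda_1,\lambda_2\in[\lambda/2,2\lambda]$, Taylor's theorem gives

$$0=b_1+b_2h+\lambda_1h^3/6,\qquad\hat H_n=b_2+\lambda_2h^2/2 .$$

The terms $b_2h$ and $h^3$ have the same sign, so $|h|^3\le12|b_1|/\lambda$. Thus $0<\hat H_n\le C_n\varepsilon$, which proves the first lower bound.

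*Step 4: the local maximum.* For small $h>0$, Step 2 and the implicit function theorem give a sample $x^1=x^0+O(h^2)$ with $L_n'(h)=L_n''(h)=0$. For this sample, $L_n'''(h)=\lambda h+O(h^2)>0$.

Any other stationary point $\theta$ satisfies

$$0=\tfrac12L_n'''(h)+\tfrac16(\lambda+o(1))(\theta-h),$$

so $\theta=-2h+o(h)$. The median of $x^1$ is $O(h^2)$. Fix $h$ so small that it is strictly closer to this median than any other stationary point.

For $x$ near $x^1$, let $\vartheta_x$ be the zero of $L_n''$ near $h$, and put $b_0=L_n'(\vartheta_x)$. By Step 2, the differential of $b_0$ at $x^1$ is nonzero. So, within a small fixed neighborhood of $x^1$, the event $-\varepsilon^2<b_0<0$ has probability at least $a_n\varepsilon^2$.

On this event, $L_n'$ is strongly convex near $h$ with minimum value $b_0$. It has two zeros within $C_n\varepsilon$ of $\vartheta_x$, and only the larger is a local minimizer of $L_n$. All remaining stationary points are close to the other stationary points of $x^1$, so they are farther from the median. The larger zero is therefore $\tilde\theta_n$, and $0<\tilde H_n\le C_n\varepsilon$.

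This proves the second lower bound. Integrating it gives $E\tilde H_n^{-2}=\infty$. □

# Chapter 4. Conclusions and Future Work

## 4.1 Conclusions

Under A1–A3, the dominated convergence assumption in the comparison of observed and expected information can be replaced by a geometric condition, the absence of circular ridges. The condition can often be checked by counting dimensions, as in (2.4). For one-parameter models it is exact: the MSE is infinite at all large sample sizes if the model contains a Fisher circle, and it has the predicted expansion otherwise.

The conclusion depends on using the global maximum of the likelihood. An asymptotically equivalent root of the likelihood equation can give an infinite MSE.

## 4.2 Future work

For $p\ge2$, we have shown that a circular ridge is necessary for an infinite MSE at large sample sizes. We have not characterized the ridges that suffice. Our results also assume a compact parameter set and i.i.d. or periodic sampling. Unbounded parameter sets, general non-identically distributed data, and a single long record from a state-space model remain to be treated.
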